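\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\row}{\mathrm{Row}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\parag}[1]{\medskip\noindent{\bf #1}}

\begin{document}
\title{On the Discrete Physarum Dynamics from an Arbitrary Start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Straszak and Vishnoi proved that the Physarum dynamics solves a linear program with positive costs from every positive starting point. Their bound for its Euler discretization requires a feasible start. Later work relaxed this to a domination condition, with a number of steps polynomial in the magnitude of the right-hand side $b$. We prove an explicit convergence bound for the same update, with adaptive step lengths, from every positive start. From the all-ones vector it comes within distance $\eps$ of an optimal solution in $O(\D^4C_s^4\ln(n\D\norm b_1/\eps))$ steps, where $\D$ is the largest subdeterminant and $C_s$ is the sum of the costs. We also prove two lower bounds. From the all-ones vector, every constant step length can require exponentially many steps, even for shortest paths with unit costs. Moreover, our general bound cannot be made logarithmic in the magnitudes of $b$ and of the start simultaneously.
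\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The slime mold {\em Physarum polycephalum} finds short paths through a maze \cite{NYT00}. Models of this behavior led to a dynamical system for transshipment \cite{IJNT11} and then for linear programming \cite{JZ12}. Straszak and Vishnoi \cite{SV15} showed that this system needs no initialization: from any positive vector, feasible or not, it converges to an optimal solution.

The known complexity bounds for the discretized system do not share this feature. They assume that the start is feasible or suitably related to the feasible region, or they alter the linear program to make it so. They are also polynomial either in the inverse accuracy or in the magnitude of the right-hand side. This leaves two questions. (1) Is the discrete dynamics efficient on the unaltered program from a start such as the all-ones vector? (2) Can the number of steps be logarithmic in both the accuracy and the right-hand side? We answer both affirmatively, for the whole class of programs on which the feasible-start bound of \cite{SV15} is polynomial. For (1) the step length has to vary, and we prove that this is necessary.

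\parag{The Discrete Physarum Dynamics.}
We study the linear program
\begin{equation}\label{lp}
\min\ c^\top x\qquad\text{s.t.}\quad Ax=b,\quad x\ge0,
\end{equation}
where $A\in\Z^{m\times n}$ has rank $m$, $b\in\Z^m\setminus\{0\}$ and $c\in\Z^n_{>0}$. We assume that it is feasible, but not that it has a strictly positive solution. Its value is $\opt$, and $\dist(x)$ denotes the $\ell_\infty$-distance from $x$ to the set of optimal solutions. Let $\D$ be the largest absolute value of a subdeterminant of $A$, and put
\[
C_s=\sum_i c_i,\qquad K=\D\, C_s .
\]
For $x>0$ let $W=\mathrm{Diag}(x_i/c_i)$, $p=(AWA^\top)^{-1}b$ and $q=WA^\top p$. Then $q$ is the unique minimizer of $\sum_i c_if_i^2/x_i$ subject to $Af=b$. The Physarum dynamics is $\dot x=q-x$, and its discretization is
\begin{equation}\label{euler}
x(k+1)=(1-h_k)\,x(k)+h_k\,q(k),\qquad x(0)=s>0,\qquad 0<h_k<1 .
\end{equation}
A {\em run} is a sequence of positive vectors obeying \eqref{euler}. We measure a step by its {\em relative length}
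\[
\theta_k=\frac{h_k}{1-h_k}\,\max_i\frac{|q_i(k)|}{x_i(k)},\qquad\text{so that}\qquad
h_k=\frac{\theta_k}{\theta_k+\max_i|q_i(k)|/x_i(k)} .
\]
Any prescribed sequence $\theta_k\in(0,\frac12]$ determines the step lengths and keeps the iterates positive. We write
\[
S_k=\sum_{j<k}\theta_j,\qquad Q_k=\sum_{j<k}\theta_j^2 .
\]
Finally, fix $M\ge1$ with $M^{-1}\le s_i\le M$ for all $i$, and let $R=5n\D^2\norm b_1M^2$.

\parag{Our Contributions.}
The main result is one inequality, valid for all starts and all relative lengths up to $\frac12$. It involves a number $H=H(A,b,s)\ge0$, which is defined in Section~\ref{sec:prelim} and satisfies
\begin{equation}\label{Hbounds}
H\le\D\norm b_1\ \text{ always},\qquad H\le\norm s_\infty\ \text{ if } s\in\Z^n,\qquad H=0\ \text{ if } As=b .
\end{equation}

\begin{theorem}[{\bf Convergence from Any Start}]\label{thm:main}
For every $s>0$, every sequence $\theta_j\in(0,\frac12]$ and every $k\ge0$,
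\[
\dist(x(k))\le\exp\Big(-\frac{S_k}{6K^2}+(1+H)\,(Q_k+2\ln R)\Big).
\]
\end{theorem}

\begin{corollary}[{\bf Convergence Time}]\label{cor:time}
Let $s>0$ and $0<\eps\le\frac12$.
\begin{enumerate}
\item If $\bar H\ge H$ and $\theta_j=1/(12K^2(1+\bar H))$, then $\dist(x(k))\le\eps$ for all
\[
k\ge144K^4(1+\bar H)\big(2(1+\bar H)\ln R+\ln(1/\eps)\big).
\]
\item If $\theta_j=1/(2\sqrt{j+1})$, then $\dist(x(k))\le\eps$ after $O(K^4(1+H)^2\ln^2(KR/\eps))$ steps.
\end{enumerate}
In both cases $x(k)$ converges to a single optimal solution.
\end{corollary}

The second rule uses no parameter of the instance. For the all-ones start we may take $\bar H=1$ in the first rule, and the number of steps is
\[
O\Big(\D^4C_s^4\,\ln\frac{n\D\norm b_1}{\eps}\Big).
\]
For example, transshipment with polynomially bounded costs and demands written in binary is solved to exponential accuracy in polynomially many steps. For shortest paths $H\le2$, so $O(C_s^4\ln(nM/\eps))$ steps suffice from every start. As in earlier work, we count steps in exact arithmetic.

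From a feasible start a constant step length suffices. This is the setting of \cite[Theorem 1.3]{SV15}, where the bound is $O(K^4\eps^{-4}\ln M)$ under the further assumption $c^\top s\le M\cdot\opt$.

\begin{theorem}[{\bf Feasible Start}]\label{thm:feas}
Let $As=b$, $0<\eps\le\frac12$ and $\gamma=\max\{1/K,\eps/4\}$. With the constant step length $h=\gamma/(8K^2)$ all iterates are positive and feasible, and $c^\top x(k)\le(1+\eps)\,\opt$ after
$O\big(K^2\min\{K,1/\eps\}^2\ln(KM/\eps)\big)$ steps.
\end{theorem}

No such statement holds for the all-ones start.

\begin{theorem}[{\bf Constant Steps are Exponentially Slow}]\label{thm:const}
For every $N\ge8$ there is a shortest path instance with $2N+5$ arcs of unit cost such that every run from the all-ones vector with $\dist(x(k))\le\frac1{10}$ contains a step with $h_j<4\cdot2^{-N/2}$. If the step length is constant, then $k\ge2^{N/2}/5$.
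\end{theorem}

By \eqref{Hbounds}, $H$ is small when one of $b$ and $s$ is a small integer vector. Our last result shows what can happen when neither is.

\begin{theorem}[{\bf The Parameter $H$ is Needed}]\label{thm:H}
For every $N\ge2$ there are a feasible transshipment instance with $2N(N+1)$ arcs of unit cost and an integer start $s>0$, with $\norm b_\infty,\norm s_\infty\le2^{10N^2}$, such that every run with all $\theta_j\le\frac12$ and $\dist(x(k))<1$ has $S_k\ge2^N$ or $Q_k>N$.
\end{theorem}

Taking $\theta_j=2^{-N}$ and $k=4^N-1$, we see that Theorem~\ref{thm:main} becomes false if $K^2$ and $H$ are replaced by any polynomials in $K$ and the bit size of $(A,b,c,s)$. Theorem~\ref{thm:H} does not exclude a fast rule with large $Q_k$, and we do not claim that the exponent of $K$ is optimal.

\parag{Related Work.}
The closest result is that of Becker, Bonifaci, Karrenbauer, Kolev and Mehlhorn \cite[Theorem 1.4 and Section 4]{BBKKM19}, which extends analyses for shortest paths \cite{BBDKM13} and transshipment \cite{SV16}. They obtain a logarithmic dependence on $1/\eps$ from {\em strongly dominating} starts. For shortest paths this means that every source--sink cut has positive net capacity under $s$. They treat other starts by adding a column of high cost and capacity to the program. Their number of steps is polynomial in $\norm b_1$ and quadratic in $\opt/\Phi$, where $\Phi$ is the least excess cost of a non-optimal vertex. Both quantities can be exponential in the input size for unit-cost transshipment. Our analysis also recovers the quadratic dependence on $\opt/\Phi$ when $H=0$; see Remark~\ref{rem:gap}.

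In continuous time, Bonifaci \cite{Bon16} bounds the time to a $(1+\eps)$-approximation from a feasible start independently of $\D$, and \cite{FKKM19} proves convergence with non-uniform reaction rates. Feasible trajectories are entropic regularization paths \cite{SV15}, and explicit exponential rates for such paths appear in \cite{Wee18,MCM24}. Lee and Vempala \cite{LV16} approximate the continuous trajectory by a collocation method, which is a different algorithm from \eqref{euler}.

We use several known ideas. Logarithmic potentials weighted by kernel vectors appear in \cite[Lemma 6.6]{SV15} and in the earlier work on graphs. Proximity arguments by conformal decomposition are standard; see \cite{CGST86}. Our notion of a reversed cut is modelled on the domination conditions of \cite{BBDKM13,BBKKM19}. The role of $H$ resembles the fact that a shadow path on a lattice polytope is short if one of its two objectives is a small integer vector; see \cite{Bla23}. The instance of Theorem~\ref{thm:H} adapts the doubling idea behind Carstensen's parametric network problems \cite{Car83}.

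\section{Technical Overview}

Let $t_k=-\sum_{j<k}\ln(1-h_j)$ be the time that has elapsed after $k$ steps. We show that $x(k)$ is nearly optimal once $t_k$ is large, and that $t_k$ does become large. The second claim is the main difficulty. From a feasible start the ratios $|q_i|/x_i$ are at most $K$. From other starts they can become exponentially large, and we must bound the number of short steps that this forces.

We rescale by setting $z=e^tx$ and $\tau=e^t-1$. Then $Az=As+\tau b$, so the net value of $z$ across a cut is an affine function of $\tau$. The ratios can be large on a whole cut only when this function is close to its zero. Such a zero exists only if $s$ crosses the cut in the direction opposite to the demand, and we then call the cut {\em reversed}. Accordingly, we split the relative change in each step into two parts. The first is paid for by elapsed time, and the second is a sum of reversed cuts.

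There may be exponentially many reversed cuts, so we do not count them. They all have positive inner product with one vector $w$, and we may take for $w$ either $-s$ or a solution of $Aw=b$. Hence their contributions cannot cancel, and their total size is controlled by the net change of $\ln z$. A separate argument, which uses the feasibility of \eqref{lp}, bounds this net change.

For the first claim we compare $x(k)$ with the optimal set along circuits. The cost of a circuit, if positive, is at least a $1/K$ fraction of the cost of its positive part. This fraction does not involve $b$, which is why $\norm b_1$ enters only through a logarithm. In both claims the discretization error is an additive $Q_k$ in $\ln z$.

\parag{Organization of the Paper.}
Section~\ref{sec:prelim} introduces circuits, cuts and the parameter $H$. Section~\ref{sec:any} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:time}. Section~\ref{sec:feas} treats feasible starts, and Section~\ref{sec:lower} contains the lower bounds.

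\section{Preliminaries}\label{sec:prelim}

\parag{Notation.}
Products, quotients, logarithms and inequalities of vectors are coordinatewise, and a scalar added to a vector is added to every coordinate. We write $v=v^+-v^-$ for the positive and negative parts, $C=\mathrm{Diag}(c)$, and $\row(A)=\{A^\top y:y\in\R^m\}$. The {\em demand} of $u=A^\top y$ is $\beta(u)=b^\top y$. It equals $f^\top u$ for every $f$ with $Af=b$.

\parag{Circuits and Cuts.}
A nonzero vector of a subspace is {\em elementary} if its support is minimal among the nonzero vectors of that subspace. The elementary vectors of $\ker A$ are called {\em circuits}, and those of $\row(A)$ are called {\em cuts}. We do not normalize them. A vector $u$ {\em conforms} to $d$ if $u_id_i>0$ for all $i\in\supp(u)$.

\begin{fact}[Conformal decomposition \cite{Roc69}]
Every vector $d$ in a subspace of $\R^n$ is a sum of at most $n$ elementary vectors $u^1,u^2,\dots$ of that subspace, each conforming to $d$. In particular $\sum_j|u^j_i|=|d_i|$ for every $i$.
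\end{fact}

\begin{fact}\label{fact:int}
Let $u$ be a circuit or a cut, and let $w\in\Z^n$. Each of the numbers $u_i$, $w^\top u$ and, for a cut, $\beta(u)$ is either zero or at least $\norm u_\infty/\D$ in absolute value.
\end{fact}
\begin{proof}
By Cramer's rule, a circuit is proportional to an integer vector with entries bounded by $\D$. If $u=A^\top y$ is a cut, then by minimality the columns outside its support span the hyperplane $y^\perp$. Let $A_I$ consist of $m-1$ independent ones. After scaling, $y^\top a=\det[A_I,a]$ for all $a\in\R^m$. Then $u$ is an integer vector with entries bounded by $\D$, and $\beta(u)\in\Z$. The claim is invariant under scaling.
\end{proof}

\parag{Parameters.}
Put $B=\D\norm b_1$ and $\Lambda=\ln R$, so that $R=5n\D BM^2$. Note that $B\ge1$ and $n\D\le K$. By Cramer's rule every basic solution of $Ax=b$ has $\ell_\infty$-norm at most $B$. We fix a basic feasible solution $x^\circ$.

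A cut $u$ is {\em reversed} if $\beta(u)>0>s^\top u$. Define
\[
H=\min\big\{\norm w_\infty:\ w\in\R^n,\ \ w^\top u\ge\norm u_\infty/\D\ \text{ for every reversed cut }u\big\}.
\]
By Fact~\ref{fact:int} the vector $w=x^\circ$ is admissible, and so is $w=-s$ when $s$ is integral. If $As=b$ then $s^\top u=\beta(u)$, so no cut is reversed. This proves \eqref{Hbounds}. Fact~\ref{fact:int} also gives
\begin{equation}\label{crit}
|s^\top u|\le nM\norm u_\infty\le n\D M\,\beta(u)\qquad\text{for every cut $u$ with }\beta(u)>0 .
\end{equation}

\section{Convergence from an Arbitrary Start}\label{sec:any}

In this section we fix a run with all $\theta_j\le\frac12$, and put $t_k=-\sum_{j<k}\ln(1-h_j)$. Theorem~\ref{thm:main} follows from two lemmas.

\begin{lemma}[Progress of time]\label{lem:time}
$S_k\le6K(t_k+\Lambda)+K^2H(7\Lambda+Q_k)$.
\end{lemma}

\begin{lemma}[Distance to optimality]\label{lem:dist}
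$\dist(x(k))\le R\exp(Q_k-t_k/K)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main} assuming the lemmas]
Dividing the inequality of Lemma~\ref{lem:time} by $6K^2$ gives
\[
\Lambda+Q_k-\frac{t_k}K\le-\frac{S_k}{6K^2}+\Big(1+\frac H6\Big)Q_k+\Big(1+\frac1K+\frac{7H}6\Big)\Lambda\le-\frac{S_k}{6K^2}+(1+H)(Q_k+2\Lambda).
\]
Now apply Lemma~\ref{lem:dist}.
\end{proof}

\subsection{Basic Results}
Define
\[
\tau_k=e^{t_k}-1,\qquad z(k)=(1+\tau_k)x(k),\qquad \delta(k)=\frac{h_k}{1-h_k}\cdot\frac{q(k)}{x(k)},\qquad \xi(k)=\sum_{j<k}\delta(j).
\]
Then $\theta_k=\norm{\delta(k)}_\infty$ and $h_k=(\tau_{k+1}-\tau_k)/(1+\tau_{k+1})$. Since $Cq/x=A^\top p$, both $C\delta(k)$ and $C\xi(k)$ lie in $\row(A)$. Multiplying \eqref{euler} by $1+\tau_{k+1}$ and using $Aq=b$, we get
\begin{equation}\label{zrec}
z(k+1)=z(k)+(\tau_{k+1}-\tau_k)\,q(k)=z(k)\,(1+\delta(k)),\qquad Az(k)=As+\tau_kb .
\end{equation}
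As $a-a^2\le\ln(1+a)\le a$ for $|a|\le\frac12$, it follows that
\begin{equation}\label{logs}
\xi(k)-Q_k\le\ln\frac{z(k)}s\le\xi(k).
\end{equation}
The identities \eqref{zrec} and the upper bound in \eqref{logs} hold for every run, without the restriction $\theta_j\le\frac12$.

The following bound on $q$ is known \cite[Lemma 3.3]{BBKKM19}; we include the short proof.

\begin{lemma}\label{lem:q}
For every $x>0$ we have $\norm q_\infty\le B$. Hence $\norm{z(k)-s}_\infty\le B\tau_k$ and $x(k)/s\le BM$.
\end{lemma}
\begin{proof}
The solutions of $Af=b$ that conform to $q$ form a polyhedron containing $q$. It is bounded, because a nonzero $v\in\ker A$ conforming to $q=WA^\top p$ would satisfy $0=v^\top A^\top p>0$. Its vertices are basic solutions, so $\norm q_\infty\le B$. The second claim follows from \eqref{zrec}. The third holds because \eqref{euler} gives $x_i(k)\le\max\{s_i,B\}$.
\end{proof}

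The next lemma bounds a family of cuts when each of them has one small coordinate.

\begin{lemma}\label{lem:anchor}
Let $U$ be a subfamily of a conformal decomposition of $d\in\row(A)$ into cuts, and let $\rho\ge0$. If every $u\in U$ has an index $i(u)\in\supp(u)$ with $|d_{i(u)}|\le\rho\,c_{i(u)}$, then $\sum_{u\in U}\norm u_\infty\le K\rho$.
\end{lemma}
\begin{proof}
By Fact~\ref{fact:int}, $\norm u_\infty\le\D|u_{i(u)}|$. For each index $i$ that is used, the cuts with $i(u)=i$ satisfy $\sum|u_i|\le|d_i|\le\rho c_i$. Sum over $i$.
\end{proof}

We use it first to turn the upper bound on $z$ into a two-sided bound on $\xi$.

\begin{lemma}\label{lem:xi}
$\norm{C\xi(k)}_\infty\le K\big(\ln(1+BM\tau_k)+Q_k\big)$.
\end{lemma}
\begin{proof}
We drop the index $k$ and put $\rho=\ln(1+BM\tau)+Q$. By \eqref{logs} and Lemma~\ref{lem:q}, $\xi\le\rho$. Let $u$ be a cut in a conformal decomposition of $C\xi$, and suppose that $u\le0$. On $\supp(u)$ we then have $\xi_i<0$, and so $z_i<s_i$ by \eqref{logs}. This gives the contradiction
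\[
0<(z-s)^\top u=\tau\beta(u)=\tau\,(x^\circ)^\top u\le0 .
\]
Hence every such $u$ has a coordinate with $u_i>0$, and there $0<\xi_i\le\rho$. Apply Lemma~\ref{lem:anchor} to the whole decomposition.
\end{proof}

\subsection{The Progress of Time}
Let
\[
\tau_\circ=\frac1{2BM},\qquad \ell_j=\ln\frac{\tau_{j+1}+\tau_\circ}{\tau_j+\tau_\circ},\qquad\text{so that}\qquad\sum_{j<k}\ell_j=\ln(1+2BM\tau_k).
\]
The key lemma says that the part of a step that is not paid for by $\ell_j$ consists of reversed cuts.

\begin{lemma}\label{lem:split}
For every $j$ we can write $C\delta(j)=d'(j)+d''(j)$, where $\norm{d'(j)}_\infty\le6K\ell_j$ and $d''(j)$ is a possibly empty sum of reversed cuts. The sum is empty if $\tau_{j+1}\ge2n\D M$.
\end{lemma}
\begin{proof}
Write $z,\tau,\delta,\ell$ for the quantities with index $j$, and let $\hat z=z(j+1)$ and $\hat\tau=\tau_{j+1}$. Decompose $C\delta$ conformally into cuts. Let $d'(j)$ be the sum of those cuts whose support contains an index with $|\delta_i|\le6\ell$. Lemma~\ref{lem:anchor} gives $\norm{d'(j)}_\infty\le6K\ell$.

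Let $u$ be any other cut of the decomposition. We show that $u$ is reversed and that $\hat\tau<2n\D M$. Since $u$ conforms to $\delta$, $z\ge\frac23\hat z$ and $\ell\ge(\hat\tau-\tau)/(\hat\tau+\tau_\circ)$, we have
\[
(\hat\tau-\tau)\beta(u)=(\hat z-z)^\top u=\sum_iz_i|\delta_i||u_i|>6\ell\sum_iz_i|u_i|\ge4\,\frac{\hat\tau-\tau}{\hat\tau+\tau_\circ}\sum_i\hat z_i|u_i| .
\]
Therefore $\beta(u)>0$ and
\begin{equation}\label{thin}
\sum_i\hat z_i|u_i|<\tfrac14(\hat\tau+\tau_\circ)\,\beta(u).
\end{equation}
Suppose that $\hat\tau\le\tau_\circ$. Lemma~\ref{lem:q} gives $\hat z_i\ge M^{-1}-B\tau_\circ=B\tau_\circ$, while $\beta(u)=(x^\circ)^\top u\le B\norm u_1$. The left side of \eqref{thin} is then at least $\tau_\circ\beta(u)$, which is impossible. So $\hat\tau>\tau_\circ$, and \eqref{thin} yields
\[
s^\top u+\hat\tau\beta(u)=\hat z^\top u<\tfrac12\hat\tau\beta(u).
\]
Thus $-s^\top u>\frac12\hat\tau\beta(u)>0$. The cut is reversed, and $\hat\tau<2n\D M$ by \eqref{crit}.
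\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:time}]
Let $k'\le k$ be the largest index with $\tau_{k'}<2n\D M$. Then $d''(j)=0$ for $k'\le j<k$, and
\[
\sum_{j<k}\ell_j\le t_k+\ln(2BM)\le t_k+\Lambda,\qquad\sum_{j<k'}\ell_j=\ln(1+2BM\tau_{k'})\le\Lambda .
\]
As $c\ge1$, we have $\theta_j\le\norm{C\delta(j)}_\infty$. Lemma~\ref{lem:split} gives
\[
S_k\le6K(t_k+\Lambda)+\sum_{j<k'}\norm{d''(j)}_\infty .
\]
Let $w$ attain the minimum in the definition of $H$. Since $d''(j)$ is a sum of reversed cuts, the triangle inequality gives $\norm{d''(j)}_\infty\le\D\,w^\top d''(j)$. We sum this over $j$ and use $\norm w_1\le nH$ and Lemma~\ref{lem:xi}:
\[
\sum_{j<k'}\norm{d''(j)}_\infty\le\D\,w^\top\Big(C\xi(k')-\sum_{j<k'}d'(j)\Big)\le n\D H\big(K(\Lambda+Q_k)+6K\Lambda\big).
\]
The lemma follows from $n\D\le K$.
\end{proof}

\begin{remark}\rm
The run also decides feasibility. If \eqref{lp} is infeasible, Farkas' lemma and a conformal decomposition give a cut $u\le0$ with $\beta(u)>0$. Then $0>z(k)^\top u=s^\top u+\tau_k\beta(u)$, so $\tau_k<n\D M$ for all $k$ by \eqref{crit}. If \eqref{lp} is feasible, take the all-ones start and $\theta_j=1/(24K^2)$. After $O(K^4\Lambda)$ steps Lemma~\ref{lem:time} gives $t_k\ge\Lambda$, and hence $\tau_k>n\D M$.
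\end{remark}

\subsection{Convergence to the Optimal Set}
We first show that every direction of positive cost increases a coordinate on which $x(k)$ is small.

\begin{lemma}\label{lem:dir}
Let $\gamma>0$, and let $v\in\ker A$ satisfy $c^\top v\ge\gamma\,c^\top v^+>0$. Then there is an index $i$ with $v_i>0$ and $x_i(k)\le BM^2\exp(Q_k-\gamma t_k)$. Every circuit with $c^\top v>0$ satisfies the hypothesis with $\gamma=1/K$.
\end{lemma}
\begin{proof}
Put $\eta=\xi(k)-t_k$ and $a=\ln(BM)+Q_k\ge0$. By \eqref{logs} and Lemma~\ref{lem:q},
\[
\ln(x(k)/s)\le\eta\le\ln(x(k)/s)+Q_k\le a .
\]
Since $C\xi(k)$ is orthogonal to $\ker A$, we have $\sum_ic_iv_i\eta_i=-t_k\,c^\top v$. Using $c^\top v^-\le c^\top v^+$, we get
\[
\sum_ic_iv_i^+\eta_i\le a\,c^\top v^--t_k\,c^\top v\le(a-\gamma t_k)\,c^\top v^+ .
\]
So $\eta_i\le a-\gamma t_k$ for some $i$ with $v_i>0$, and the first claim follows from $x_i(k)\le Me^{\eta_i}$. For a circuit with $c^\top v>0$, Fact~\ref{fact:int} gives $c^\top v\ge\norm v_\infty/\D\ge c^\top v^+/K$.
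\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dist}]
Write $x=x(k)$ and $\mu=BM^2\exp(Q_k-t_k/K)$. By \eqref{zrec}, the vector $f=x+e^{-t_k}(x^\circ-s)$ satisfies $Af=b$. Moreover
\[
\norm{f-x}_\infty\le e^{-t_k}\max\{B,M\}\le\mu,
\]
and in particular $f\ge-\mu$. Let $x^\star$ be an optimal solution nearest to $f$ in the norm $\norm v_c=\sum_ic_i|v_i|$. Decompose $f-x^\star$ conformally into at most $n$ circuits, and let $v$ be one of them.

{\em Case 1: some index $i$ has $v_i<0$ and $x^\star_i=0$.} Then $0<|v_i|\le-f_i\le\mu$.

{\em Case 2: there is no such index.} For small $\alpha>0$ the point $x^\star+\alpha v$ is feasible and strictly nearer to $f$ than $x^\star$ is. It is therefore not optimal, so $c^\top v>0$. Lemma~\ref{lem:dir} gives an index with $v_i>0$ and $x_i\le\mu$. Then $0<v_i\le f_i-x_i^\star\le2\mu$.

In both cases $\norm v_\infty\le2\D\mu$ by Fact~\ref{fact:int}. Hence $\norm{x-x^\star}_\infty\le(2n\D+1)\mu\le R\exp(Q_k-t_k/K)$.
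\end{proof}

\begin{remark}\label{rem:gap}\rm
Lemma~\ref{lem:dist} also holds with $G=1+\opt/\Phi$ in place of $K$. In Case 2 put $y=x^\star+\alpha v$. Since $\norm{f-x^\star}_c=\norm{f-y}_c+\norm{y-x^\star}_c$, the point $x^\star$ is also an optimal solution nearest to $y$. Write $y$ as a convex combination of vertices plus a nonnegative kernel vector. Drop the kernel vector and replace each non-optimal vertex by $x^\star$. The result is optimal and lies within $\norm\cdot_c$-distance $(1+2\,\opt/\Phi)(c^\top y-\opt)$ of $y$. Thus $\norm v_c\le(1+2\,\opt/\Phi)\,c^\top v$, which means $c^\top v^+\le G\,c^\top v$, and Lemma~\ref{lem:dir} applies with $\gamma=1/G$. When $H=0$, the choice $\theta_j=1/(12KG)$ therefore reaches distance $\eps$ in $O(K^2G^2\ln(R/\eps))$ steps.
\end{remark}

\subsection{Convergence to a Limit}
To exclude a drift along the optimal face, we bound each step in terms of the distance to that face.

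\begin{lemma}\label{lem:limit}
$\norm{x(k+1)-x(k)}_\infty^2=O(\dist(x(k)))$, with a constant depending only on $A,b,c,s$.
\end{lemma}
\begin{proof}
We drop the index $k$. By Lemma~\ref{lem:q}, $x$ and $\Delta=\dist(x)$ are bounded. Let $x^\star$ be optimal with $\norm{x-x^\star}_\infty=\Delta$. Fix an optimal dual solution $y^\star$, and put $g^\star=C^{-1}A^\top y^\star$ and $g=q/x$. Complementary slackness gives $x^\star g^\star=x^\star$. Hence both $x^\star-xg^\star$ and $x-xg^\star$ have norm $O(\Delta)$. As $C(g-g^\star)\in\row(A)$ and $q-x^\star\in\ker A$,
\[
\sum_i\frac{c_i}{x_i}(q_i-x_ig_i^\star)^2=(q-xg^\star)^\top C(g-g^\star)=(x^\star-xg^\star)^\top C(g-g^\star)=O\big(\Delta(1+\norm g_\infty)\big).
\]
It follows that $\norm{q-x}_\infty^2=O(\Delta(1+\norm g_\infty))$. Multiply by $h^2$, and use $h<1$ and $h\norm g_\infty\le\theta\le\frac12$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
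Under the first rule the exponent in Theorem~\ref{thm:main} is at most
\[
-\frac k{144K^4(1+\bar H)}+2(1+\bar H)\Lambda .
\]
Under the second rule $S_k\ge\sqrt k/2$ and $Q_k\le(1+\ln k)/4$, so the exponent is at most
\[
-\frac{\sqrt k}{12K^2}+(1+H)\Big(2\Lambda+\frac{1+\ln k}4\Big).
\]
Since $1+H\le R$, this is below $\ln\eps$ once $\sqrt k$ exceeds a sufficiently large constant times $K^2(1+H)\ln(KR/\eps)$. Under both rules $\sum_k\sqrt{\dist(x(k))}<\infty$. By Lemma~\ref{lem:limit} the sequence $x(k)$ is Cauchy, and its limit has distance zero from the optimal set.
\end{proof}

\section{Feasible Start}\label{sec:feas}

\begin{proof}[Proof of Theorem~\ref{thm:feas}]
If $x>0$ is feasible, then $\norm{A^\top p}_\infty\le K$. This is \cite[Corollary 5.3]{SV15}, and it also follows from Lemma~\ref{lem:anchor} with $\rho=1$. Indeed, a cut $u$ conforming to $A^\top p=Cq/x$ satisfies $\sum_i|q_i||u_i|=\beta(u)=x^\top u$, so $|q_i|\le x_i$ somewhere on its support.

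By induction all iterates are feasible and positive, and $\theta_j\le2hK\le\frac14$. Thus $t_k\ge kh$ and $Q_k\le4kh^2K^2=\gamma kh/2$. The bound in Lemma~\ref{lem:dir} is then at most
\[
\mu=BM^2\exp\big(-k\gamma^2/(16K^2)\big).
\]
Let $x^\star$ be optimal, and decompose $x(k)-x^\star$ conformally into at most $n$ circuits. If such a circuit $v$ has $c^\top v\ge\gamma c^\top v^+>0$, then $0<v_i\le x_i(k)\le\mu$ for some $i$. By Fact~\ref{fact:int} its cost is at most $K\mu$. Other circuits of positive cost exist only if $\gamma>1/K$, and they satisfy $c^\top v\le\frac\eps4c^\top v^+$. The positive parts of all the circuits add up to at most $x(k)$. Therefore
\[
c^\top x(k)-\opt\le nK\mu+\tfrac\eps4\,c^\top x(k).
\]
As $b$ is a nonzero integer vector, $\opt\ge\norm{x^\star}_1\ge1/\D$. Once $\mu\le\eps/(2nK\D)$, we get
\[
c^\top x(k)\le\frac{1+\eps/2}{1-\eps/4}\,\opt\le(1+\eps)\,\opt .
\]
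Finally $B=\D\norm{As}_1\le n^2\D^2M\le K^2M$, so this happens after $O(K^2\gamma^{-2}\ln(KM/\eps))$ steps.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section $A$ is the incidence matrix of a connected digraph with one row deleted, so $\D=1$. The column of an arc has $+1$ at its head and $-1$ at its tail. Thus $b$ prescribes net inflows. All costs are $1$.

\subsection{Constant Step Lengths}
We construct a reversed cut all of whose arcs are exponentially thin at the moment when its net flow changes sign.

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Take vertices $1,2,3,4$, with source $1$ and sink $4$. Join $1$ to $2$, and $3$ to $4$, by directed paths of $N$ arcs each. Add a forward arc $2\to3$, two reverse arcs $3\to1$ and two reverse arcs $4\to2$.

The instance and the start are invariant under exchanging parallel arcs. They are also invariant under reversing all arcs while exchanging $1$ with $4$, $2$ with $3$, and the two paths. Since $q$ is a unique minimizer, every iterate has these symmetries. By \eqref{zrec}, $z$ is constant along each path. So $z$ is described by three values $z_{\rm p},z_{\rm f},z_{\rm r}$, on path, forward and reverse arcs. By \eqref{zrec} they satisfy
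\begin{equation}\label{kcl}
z_{\rm p}-2z_{\rm r}=\tau-1,\qquad z_{\rm f}-4z_{\rm r}=\tau-3 .
\end{equation}
A directed cycle through $1,2,3$ lies in $\ker A$, so every step has $N\delta_{\rm p}+\delta_{\rm f}+\delta_{\rm r}=0$. Positivity means $\delta>-1$. We draw three conclusions.

First, $\delta_{\rm p}<2/N$. Second, the upper bound in \eqref{logs} gives $z_{\rm p}^Nz_{\rm f}z_{\rm r}\le1$. Third, every step satisfies $\tau_{j+1}-\tau_j<z_{\rm f}(j)+4z_{\rm r}(j)$. To see this, note that \eqref{kcl} gives
\[
\tau_{j+1}-\tau_j=z_{\rm p}\delta_{\rm p}-2z_{\rm r}\delta_{\rm r}=z_{\rm f}\delta_{\rm f}-4z_{\rm r}\delta_{\rm r}.
\]
If $\delta_{\rm p}\le0$, the middle expression is less than $2z_{\rm r}$. Otherwise $\delta_{\rm f}<-\delta_{\rm r}<1$, and the last expression is less than $z_{\rm f}+4z_{\rm r}$.

Since $(z_{\rm f}+4z_{\rm r})^2=(\tau-3)^2+16z_{\rm f}z_{\rm r}$, the second and third conclusions give
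\begin{equation}\label{stepbound}
\tau_{j+1}-\tau_j<|\tau_j-3|+4\,z_{\rm p}(j)^{-N/2}.
\end{equation}

Now suppose that $\dist(x(k))\le\frac1{10}$. Vertex $2$ has four incident arcs, and its net inflow under $x(k)$ is $2/(1+\tau_k)$. Its net inflow under a feasible solution is zero, so $\tau_k\ge4$. Choose $j$ with $\tau_j<3\le\tau_{j+1}$. By \eqref{kcl}, $z_{\rm p}(j+1)>2$. Hence $z_{\rm p}(j)>2/(1+2/N)$, and $z_{\rm p}(j)^{-N/2}<e\,2^{-N/2}$. From \eqref{stepbound} we get
\[
\tau_{j+1}-3<4e\,2^{-N/2}<1 .
\]
In particular $j+1<k$. Applying \eqref{stepbound} to the next step gives
\[
h_{j+1}=\frac{\tau_{j+2}-\tau_{j+1}}{1+\tau_{j+2}}<\frac{(4e+4)\,2^{-N/2}}4<4\cdot2^{-N/2}.
\]
For a constant step length $h$ we have $1-kh\le(1-h)^k=1/(1+\tau_k)\le\frac15$, and so $k\ge2^{N/2}/5$.
\end{proof}

\subsection{Large Demands and a Large Start}
We construct a network in which the signs of the vertex potentials are the signed binary digits of $\tau$.

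\parag{The Instance.}
Let $\Gamma=2^{10N}$. There is a ground vertex, whose row is deleted. For $1\le j\le N$ and $\sigma\in\{+1,-1\}$ there is a vertex $(j,\sigma)$ with demand $\sigma\Gamma^j$. It has one arc from the ground and one arc to the ground, both with starting value $1$. These arcs make the instance feasible. For all $j<l$ and $\sigma$ there is also a {\em coupling vertex} of demand zero. Its only arcs lead to $(j,\sigma)$ and to $(l,-\sigma)$, and both have starting value $2^l\Gamma^j$. There are $2N(N+1)$ arcs, and all entries of $b$ and $s$ are at most $\Gamma^N$ in absolute value.

\begin{lemma}\label{lem:digits}
Let $\tau<2^{N+1}$ be a positive odd integer. Suppose that $z>0$ and $y$ satisfy
\begin{equation}\label{state}
Az=As+\tau b,\qquad A^\top y-N\le\ln(z/s)\le A^\top y .
\end{equation}
Then $y_{1,+1}\le-\ln(\Gamma/2)$ if $\tau\equiv1\pmod 8$, and $y_{1,+1}\ge\ln(\Gamma/2)$ if $\tau\equiv5\pmod8$.
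\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:H} assuming Lemma~\ref{lem:digits}]
Suppose that $\dist(x(k))<1$ and $Q_k\le N$. Feasible solutions vanish on the arcs of coupling vertices. On the other hand, by \eqref{zrec} the two values of $z$ at a coupling vertex have a constant sum. Hence $\dist(x(k))\ge2^N\Gamma/(1+\tau_k)$, and so $\tau_k\ge2^{N+1}$.

Interpolate $\tau$, $z$ and $\xi$ linearly along each step. An intermediate point arises by replacing the last $\delta$ with $\lambda\delta$ for some $\lambda\in[0,1]$. It therefore satisfies \eqref{state}, with $y$ defined by $A^\top y=\xi$. The number $y_{1,+1}$ is the coordinate of $\xi$ on the arc from the ground to $(1,+1)$. It starts at zero, and its total variation is at most $S_k$. By Lemma~\ref{lem:digits} it has alternating signs and absolute value at least $2$ at the $2^{N-1}$ points $\tau=1,5,9,\dots,2^{N+1}-3$. Thus $S_k\ge2^N$.
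\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:digits}]
Consider the coupling vertex for $j<l$ and $\sigma$. The values of $z$ on its arcs to $(j,\sigma)$ and $(l,-\sigma)$ are $2^l\Gamma^j(1+\phi^\sigma_{jl})$ and $2^l\Gamma^j(1-\phi^\sigma_{jl})$, for some $\phi^\sigma_{jl}\in(-1,1)$. By \eqref{state},
\begin{equation}\label{couple}
\Big|\ln\frac{1+\phi_{jl}^\sigma}{1-\phi_{jl}^\sigma}-(y_{j,\sigma}-y_{l,-\sigma})\Big|\le N .
\end{equation}
Let $F_{j,\sigma}$ be the value of $z$ on the arc from the ground to $(j,\sigma)$, minus its value on the opposite arc. The equation of vertex $(j,\sigma)$ is
\[
F_{j,\sigma}+\sum_{l>j}2^l\Gamma^j\phi^\sigma_{jl}-\sum_{l<j}2^j\Gamma^l\phi^{-\sigma}_{lj}=\tau\sigma\Gamma^j .
\]
Since $2^j\sum_{l<j}\Gamma^{l-j}\le\frac14$, it implies
\begin{equation}\label{balance}
\Big|\sigma\Gamma^{-j}F_{j,\sigma}-\Big(\tau-\sum_{l>j}2^l\sigma\phi^\sigma_{jl}\Big)\Big|\le\frac14 .
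\end{equation}
In particular $|F_{j,\sigma}|\le(2^{N+2}-1)\Gamma^j$. By \eqref{state}, one of the two ground arcs at $(j,\sigma)$ has value at least $e^{|y_{j,\sigma}|-N}$, and the other has value at most $1$. Therefore
\begin{equation}\label{yupper}
e^{|y_{j,\sigma}|}\le e^N\,2^{N+2}\,\Gamma^j .
\end{equation}

For $j=N,\dots,1$ define $r_j=\tau-\sum_{l>j}2^l\omega_l$ and $\omega_j=\mathrm{sign}(r_j)$. By induction $r_j$ is odd and $|r_j|<2^{j+1}$. We claim that
\begin{equation}\label{claim}
\sigma\omega_j\,y_{j,\sigma}\ge\ln(\Gamma^j/2)\qquad\text{for all }j\text{ and }\sigma .
\end{equation}
Assume this for all levels above $j$. For $l>j$ put $\psi=\sigma\omega_l\phi_{jl}^\sigma$. We combine \eqref{couple}, the claim for $(l,-\sigma)$, and \eqref{yupper} for $(j,\sigma)$:
\[
\frac{1+\psi}{1-\psi}\ge e^{-N}\cdot\frac{\Gamma^l/2}{e^N2^{N+2}\Gamma^j}\ge2^{6N-3}.
\]
Hence $|\sigma\phi^\sigma_{jl}-\omega_l|=1-\psi\le2^{4-6N}$. Replacing every $\sigma\phi_{jl}^\sigma$ by $\omega_l$ changes the sum in \eqref{balance} by at most $2^{5-5N}\le\frac14$. So $|\sigma\Gamma^{-j}F_{j,\sigma}-r_j|\le\frac12$. As $|r_j|\ge1$, we obtain $\sigma\omega_jF_{j,\sigma}\ge\Gamma^j/2$. Thus $z\ge\Gamma^j/2$ on the arc from the ground if $\sigma\omega_j=1$, and on the arc to the ground otherwise. On that arc $A^\top y$ equals $\sigma\omega_jy_{j,\sigma}$, and the upper bound in \eqref{state} proves \eqref{claim}.

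Finally, $|r_1|<4$ and $r_1\equiv\tau-4\pmod8$. So $r_1=-3$ if $\tau\equiv1\pmod 8$, and $r_1=1$ if $\tau\equiv5\pmod 8$. The lemma is now \eqref{claim} for the vertex $(1,+1)$.
\end{proof}

\end{document}
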